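\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\ts}{{\mathrm{ts}}}

\title{A Short Convergence Proof for the Alternate Through the Epochs Stochastic Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the almost sure convergence theorem of Bellavia, Della Santa and Papini for ATE-SG, a stochastic gradient method that trains the shared and the task-specific weights of a multi-task neural network in alternating phases. The proof inspects the full gradient only at a change of phase, where the two partial gradients are sampled one step apart. It consists of a telescoping sum and a triangle inequality, and it covers all phase lengths at once. It needs no supermartingale theorem, no bound on the gradients, and no monotonicity of the learning rates. A separate short argument shows that the hypothesis coupling the learning rates of the two phases can also be removed.
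\end{abstract}

\section{Introduction}\label{sec:intro}

In Multi-Task Learning a single model is fitted to several related problems. A common choice of model is the hard-parameter sharing Multi-Task Neural Network (MTNN), in which one trunk feeds a separate branch for each task. Bellavia, Della Santa and Papini \cite{BDP} proposed to train such a network by running the Stochastic Gradient (SG) method on the trunk for some epochs, then on the branches for some epochs, and so on. Their main result on this procedure, called Alternate Through the Epochs SG (ATE-SG), states that the norm of the full gradient of the loss has lower limit zero almost surely \cite[Theorem~3.5]{BDP}.\footnote{Statement numbers and descriptions of proofs refer to the arXiv version of \cite{BDP}.} The loss may be nonconvex, and each phase may have its own learning rates.

The obstacle to such a result is that the usual SG estimate controls only the partial gradient of the block being updated. Earlier analyses deal with the frozen block in two ways: $i$) by bounding its gradient at every iteration; $ii$) by proving a descent inequality for the full gradient over a whole cycle. The first route is the one taken for ATE-SG in \cite{BDP}. After an application of the Robbins--Siegmund theorem \cite{RS}, each frozen gradient is traced back to the previous phase, and the resulting nested sums are estimated using bounded gradients and decreasing learning rates. The details are given for one epoch per phase. The second route is taken by Tran and Vicente \cite{TV} for a method that alternates both blocks and objectives. They estimate the drift accumulated inside a cycle, assuming uniformly bounded second moments and one learning rate per cycle, and obtain rates in expectation. We also mention the block SG method of Xu and Yin \cite{XY}, which reuses one mini-batch for all blocks and whose analysis must therefore control a bias.

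\subsection{Contribution}

We prove \cite[Theorem~3.5]{BDP} without following the iterates through a phase.
\begin{itemize}
\item The last shared step and the first task-specific step of a cycle are consecutive. The usual SG estimate controls one partial gradient at each of them, and it also shows that the step lengths tend to zero. This is enough: the complete proof consists of Lemma~\ref{lem} and Theorem~\ref{thm}.
\item The numbers of epochs per phase are arbitrary. The gradient bound and the monotonicity of the learning rates assumed in \cite{BDP} are not used, and neither is the Robbins--Siegmund theorem.
\item As a complement, Proposition~\ref{prop} shows that the conclusion survives when the learning rates are only required to have divergent sum in each phase separately.
\end{itemize}
The ingredients are classical. Lemma~\ref{lem} is the standard SG computation (see \cite[Theorem~4.10]{BCN}), and the almost sure convergence of its first series is also obtained in the proof of \cite[Lemma~3.4]{BDP}. A one-step comparison of partial gradients appears in \cite[Lemma~3.1]{BDP}, inside a descent inequality for the variant that alternates at every step. That two consecutive updates can certify stationarity is familiar from the deterministic two-block Gauss--Seidel method \cite{GS}. Our observation is that, applied at the changes of phase alone, this idea replaces all the estimates inside the phases.

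Section~\ref{sec:mtnn} fixes the setting. Section~\ref{sec:alt} recalls the method and contains the proofs, and Section~\ref{sec:conclusion} closes the paper.

\section{Multi-Task Neural Networks}\label{sec:mtnn}

The only feature of an MTNN that matters here is the splitting
\[
\w=(\w_0,\w_\ts)\in\R^{p_0}\times\R^{p_\ts}
\]
of its parameters into the shared ones, $\w_0$, and the task-specific ones, $\w_\ts$.

\begin{notation}[Batches and losses]
Let $\mathcal T$ be the finite training set. For a batch $\mathcal B\subset\mathcal T$, the aggregate loss $\ell(\mathcal B;\w)$ is a weighted sum of the losses of the tasks on $\mathcal B$, and is differentiable in $\w$. We write $\ell(\w)=\ell(\mathcal T;\w)$. All norms are Euclidean.
\end{notation}

\subsection{Assumptions on the Loss}

As in \cite{BDP}, the loss is bounded below,
\begin{equation}\label{low}
\ell(\w)\ge \ell_{low}\qquad\text{for all }\w,
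\end{equation}
and each partial gradient is Lipschitz continuous in each block. Calling $L$ the largest of the four Lipschitz constants, we have
\begin{equation}\label{lip}
\|\nabla_{\w_b}\ell(\w')-\nabla_{\w_b}\ell(\w)\|\le L\,\|\w'-\w\|,\qquad b\in\{0,\ts\},
\end{equation}
whenever $\w$ and $\w'$ differ in one block only.

\section{Alternate Training}\label{sec:alt}

Let $t\ge1$ be the number of mini-batches per epoch, and let $E_0,E_\ts\ge1$ be the numbers of epochs in the two phases. The iterations $i=0,1,\ldots$ are grouped into consecutive \emph{cycles} of length $q=t(E_0+E_\ts)$. The first $tE_0$ indices of every cycle form the set $I_0$, and the remaining ones form the set $I_\ts$. With these conventions, ATE-SG is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{ATE-SG \cite{BDP}, written one iteration at a time}\label{alg}
\textbf{Data:} $\w^{(0)}$ (starting point), $B$ (mini-batch size), $\{\eta_i\}_{i\ge0}$ (positive learning rates).

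\textbf{Iteration $i$:}
\begin{algorithmic}[1]
\STATE The active block is $b(i)=0$ if $i\in I_0$, and $b(i)=\ts$ if $i\in I_\ts$
\STATE Draw a batch $\mathcal B_i$ of size $B$ uniformly from $\mathcal T$, independently of the past
\STATE $\g_i\gets\nabla_{\w_{b(i)}}\ell(\mathcal B_i;\w^{(i)})$
\STATE Obtain $\w^{(i+1)}$ by subtracting $\eta_i\g_i$ from the active block of $\w^{(i)}$
\end{algorithmic}
\end{algorithm}

\begin{notation}[Active gradient and step length]
We set
\[
h_i=\|\nabla_{\w_{b(i)}}\ell(\w^{(i)})\|,\qquad d_i=\|\w^{(i+1)}-\w^{(i)}\|=\eta_i\|\g_i\|,
\]
and let $\mathcal A_i$ be the $\sigma$-algebra generated by $\w^{(0)},\ldots,\w^{(i)}$.
\end{notation}

Again as in \cite{BDP}, the sampled gradients are unbiased and satisfy a second moment condition with constants $M_1,M_2>0$,
\begin{equation}\label{noise}
\E[\g_i\,|\,\mathcal A_i]=\nabla_{\w_{b(i)}}\ell(\w^{(i)}),\qquad
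\E[\|\g_i\|^2\,|\,\mathcal A_i]\le M_2h_i^2+M_1,
\end{equation}
and the learning rates satisfy
\begin{equation}\label{square}
\sum_{i=0}^\infty\eta_i^2<\infty.
\end{equation}
There are finitely many batches, so each $\w^{(i)}$ and each $\g_i$ takes finitely many values. In particular, every function of them is integrable.

\subsection{Alternate Training through the Epochs}\label{sec:ate}

We begin with the usual SG estimate, keeping track of the step lengths.

\begin{lemma}[Summability]\label{lem}
Assume \eqref{low}--\eqref{square}. Then the series $\sum_i\eta_ih_i^2$ and $\sum_i d_i^2$ have finite expectation. In particular, both converge almost surely.
\end{lemma}

\begin{proof}
Step $i$ moves only the active block. Integrating the gradient along the step and using \eqref{lip}, we get
\[
\ell(\w^{(i+1)})\le\ell(\w^{(i)})-\eta_i\,\nabla_{\w_{b(i)}}\ell(\w^{(i)})^T\g_i+\frac L2\,d_i^2 .
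\]
Add $d_i^2$ to both sides and take expectations. With $C=1+L/2$, condition \eqref{noise} gives
\[
\E[\eta_ih_i^2+d_i^2]\le\E[\ell(\w^{(i)})]-\E[\ell(\w^{(i+1)})]+C\eta_i^2\,\bigl(M_2\,\E[h_i^2]+M_1\bigr).
\]
By \eqref{square}, there is $N$ such that $CM_2\eta_i\le\frac12$ for all $i\ge N$. Moving the term in $M_2$ to the left and telescoping, we obtain
\[
\sum_{i\ge N}\E\bigl[\tfrac12\eta_ih_i^2+d_i^2\bigr]\le\E[\ell(\w^{(N)})]-\ell_{low}+CM_1\sum_{i\ge N}\eta_i^2<\infty .
\]
The terms are nonnegative, so sum and expectation can be exchanged.
\end{proof}

The next statement is \cite[Theorem~3.5]{BDP} with fewer hypotheses: there the learning rates also decrease within each phase, and $\|\nabla\ell(\mathcal B;\w^{(i)})\|$ is bounded uniformly in $\mathcal B$ and $i$.

\begin{theorem}[ATE-SG convergence]\label{thm}
Let $\{\w^{(i)}\}_{i\ge0}$ be generated by Algorithm~\ref{alg}, and let $\eta_i^{\min}$ be the smallest learning rate in the cycle containing $i$. Assume \eqref{low}--\eqref{square} and
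\begin{equation}\label{min}
\sum_{i=0}^\infty\eta_i^{\min}=\infty .
\end{equation}
Then
\begin{equation}\label{thesis}
\liminf_{i\to\infty}\|\nabla\ell(\w^{(i)})\|^2=0\qquad a.s.
\end{equation}
\end{theorem}

\begin{proof}
Let $S=\{s\in I_0: s+1\in I_\ts\}$. Each cycle contains exactly one pair $\{s,s+1\}$ with $s\in S$. For such $s$, the triangle inequality and \eqref{lip} give
\begin{equation}\label{switch}
\|\nabla\ell(\w^{(s)})\|\le h_s+\|\nabla_{\w_\ts}\ell(\w^{(s)})\|\le h_s+h_{s+1}+L\,d_s .
\end{equation}
Fix an outcome for which both series in Lemma~\ref{lem} converge. Then $d_s\to0$, and
\[
\sum_{s\in S}\eta_s^{\min}\,(h_s^2+h_{s+1}^2)\le\sum_{i=0}^\infty\eta_ih_i^2<\infty,
\qquad\text{whereas}\qquad
\sum_{s\in S}\eta_s^{\min}=\frac1q\sum_{i=0}^\infty\eta_i^{\min}=\infty .
\]
Hence $h_s^2+h_{s+1}^2\to0$ along a subsequence of $S$. Along this subsequence the right-hand side of \eqref{switch} tends to zero.
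\end{proof}

This completes the proof of the main theorem. The rest of the section contains complements, on which the proof above does not depend.

\begin{remark}[Simple alternate training]
For $t=E_0=E_\ts=1$, the points $\w^{(s)}$ with $s\in S$ are the iterates of the Simple Alternate Training method (SAT-SG) of \cite{BDP}. Since the subsequence found above lies in $S$, we have also proved the almost sure result \cite[Theorem~3.3(i)]{BDP}, without its upper bounds on the learning rates. The estimate for SAT-SG with constant rates in \cite[Theorem~3.3(ii)]{BDP} is a different statement, which we do not consider.
\end{remark}

\begin{remark}[The other iterates]
The proof in \cite{BDP} passes through the almost sure convergence of $\sum_i\eta_i^{\min}\|\nabla\ell(\w^{(i)})\|^2$. This also follows from Lemma~\ref{lem}. Let $J$ be a cycle and $s\in S\cap J$. By \eqref{lip}, each partial gradient varies by at most $L\sum_{j\in J}d_j$ over $J$, so the Cauchy--Schwarz inequality gives
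\[
\|\nabla\ell(\w^{(i)})\|^2\le2(h_s^2+h_{s+1}^2)+4L^2q\sum_{j\in J}d_j^2,\qquad i\in J.
\]
The series in question is therefore at most $2q\sum_i\eta_ih_i^2+4L^2q^2(\sup_i\eta_i)\sum_id_i^2$.
\end{remark}

\subsection{Alternate Training with Uncoupled Learning Rates}\label{sec:uncoupled}

Condition \eqref{min} ties the two learning rate schedules together. It implies
\begin{equation}\label{separate}
\sum_{i\in I_0}\eta_i=\infty,\qquad\sum_{i\in I_\ts}\eta_i=\infty .
\end{equation}
Under \eqref{separate}, it is shown in \cite[Lemma~3.4]{BDP} that each partial gradient tends to zero along a subsequence of its own. We now show that a common subsequence exists. The argument adapts the classical device of counting the crossings of an interval by the gradient norm (see, e.g., \cite{BT}).

\begin{proposition}[Uncoupled learning rates]\label{prop}
Assume \eqref{low}--\eqref{square} and \eqref{separate}. Then \eqref{thesis} holds, even if $I_0,I_\ts$ is an arbitrary deterministic partition of the iterations.
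\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem} does not use the form of $I_0$ and $I_\ts$. Let $\delta>0$. On the event $\{h_i\ge\delta\}\in\mathcal A_i$, Jensen's inequality and \eqref{noise} give
\[
\E[d_i\,|\,\mathcal A_i]\le\eta_i\,(M_2h_i^2+M_1)^{1/2}\le(M_2\delta^{-2}+M_1\delta^{-4})^{1/2}\,\eta_ih_i^2 .
\]
By Lemma~\ref{lem}, the sum of the $d_i$ with $h_i\ge\delta$ thus has finite expectation, and so
\begin{equation}\label{length}
\sum_{i:\,h_i\ge\delta}d_i<\infty\qquad a.s.
\end{equation}
Fix an outcome for which \eqref{length} holds for all rational $\delta>0$ and both series in Lemma~\ref{lem} converge. Put $u_i=\|\nabla_{\w_0}\ell(\w^{(i)})\|$ and $v_i=\|\nabla_{\w_\ts}\ell(\w^{(i)})\|$. From $\sum_i\eta_ih_i^2<\infty$ and \eqref{separate} we have $\liminf u_i=\liminf v_i=0$.

Suppose that \eqref{thesis} fails at this outcome. Then $u_i+v_i\ge5\delta$ for some rational $\delta>0$ and all large $i$. Let $c_i$ be the point of $[2\delta,3\delta]$ nearest to $u_i$. For large $i$,
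\[
|c_{i+1}-c_i|\le|u_{i+1}-u_i|\le L\,d_i\le\delta .
\]
For such $i$, we can have $c_{i+1}\ne c_i$ only if $\delta\le u_i\le4\delta$, and in that case $h_i\ge\min\{u_i,v_i\}\ge\delta$. By \eqref{length}, the sequence $\{c_i\}$ has summable increments, so it converges. However, $c_i=2\delta$ infinitely often because $\liminf u_i=0$, and $c_i=3\delta$ infinitely often because $\liminf v_i=0$. This is a contradiction.
\end{proof}

\begin{remark}
Condition \eqref{separate} is strictly weaker than \eqref{min}, even for nonincreasing schedules. Divide the cycles into consecutive groups, the $k$-th of which has $n_k=2^{k^2}$ cycles. In group $k$ use the rate $1/n_k$ in one phase and $1/n_{k+1}$ in the other, exchanging the roles of the phases from each group to the next. Both schedules are nonincreasing, and \eqref{square} and \eqref{separate} hold, but $\sum_i\eta_i^{\min}=q\sum_k n_k/n_{k+1}<\infty$.
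\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the convergence theorem for ATE-SG from the standard SG estimate and the single inequality \eqref{switch}. Bounded gradients and monotone learning rates served in the original proof to control the frozen block throughout a phase, and they become unnecessary once the full gradient is examined only where the phases meet. Proposition~\ref{prop} shows in addition that the two learning rate schedules may be chosen independently of each other. Like the theorem in \cite{BDP}, these results concern independently sampled mini-batches. They do not cover the implementation that reshuffles the training set at each epoch, for which the unbiasedness in \eqref{noise} may fail.

\end{document}
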